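\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nr}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

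\begin{abstract}
This paper studies when a network of continuous-time stochastic systems can follow an interconnection of finite Markov decision processes arbitrarily closely, through interfaces that read only local signals. The subsystems have additive noise, unconstrained inputs, and a drift that is affine up to a bounded Lipschitz term. Precision refers to the state error at the sampling instants, and the next abstract state is drawn at the start of each period. For this class we replace the dissipativity and matching conditions of Nejati and Zamani by a \emph{cut condition}, which is checked by polynomially many rank computations and assigns an integer index $r_*$ to the network. Under this condition, every sum of positive-definite quadratic forms in the local errors is a stochastic simulation function with arbitrarily small constants, and the error has Gaussian tails. If the noise is nondegenerate, the condition is also necessary, and the least expected input energy per period that achieves a root-mean-square error $\varepsilon$ is of exact order $\varepsilon^{-4r_*}$, or $\log(1/\varepsilon)$ when $r_*=0$. The lower bound covers nonlinear interfaces, including those that signal through the plant. For the stabilizable matched affine subsystems treated by Nejati and Zamani, we show that no condition on the coupling is needed, and that local interfaces come arbitrarily close to the least output error of any centralized input. Three examples illustrate the results.
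\end{abstract}

\title[Compositional Abstractions of Stochastic Networks: A Cut-Set Approach]{Compositional Finite MDP Abstractions of Continuous-Time Affine Stochastic Networks: A Cut-Set Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A policy designed on a finite Markov decision process (MDP) is transferred to a continuous-time plant by an \emph{interface}, that is, a feedback law keeping the plant near the abstract state~\cite{GP09}. In a large network each subsystem has its own finite MDP and its own interface, which reads only the signals of that subsystem. A compositionality theorem then bounds the error of the whole network.

Such theorems usually give a sufficient condition and an upper bound. When the condition fails, or the bound is too large, one cannot tell whether the obstacle lies in the certificate or in the network. We therefore ask which networks admit arbitrarily precise local interfaces, and how much input energy the precision requires.

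\smallskip
{\bf Related Literature.} Our starting point is the work of Nejati and Zamani~\cite{NZ20}, which carries the dissipativity approach of~\cite{LSZ18} to continuous time. By their Theorem~4.3, a weighted sum of local storage functions is a stochastic simulation function if a linear matrix inequality (LMI) involving the coupling matrix holds. Their Theorem~5.5 constructs the storage functions for affine subsystems. It requires each subsystem to be stabilizable, to satisfy a further LMI, and to satisfy the \emph{matching conditions} $B_iQ_i=A_iP_i$ and $D_i=B_iH_i$. A small-gain counterpart is given in~\cite{NSZ21}, and the area is surveyed in~\cite{LSAZ22}. For a single discrete-time system, abstractions based on steering to target points appear in~\cite{Bad23}.

We use several ideas from deterministic decentralized control. Fixed modes obstruct time-invariant local feedback~\cite{WD73} and are detected by rank tests over cuts~\cite{AC81}, which have an information-flow interpretation~\cite{PS13a}. The decomposition into strongly connected components goes back to~\cite{CM76}. Controllers can overcome some fixed modes by signaling through the plant or by time-varying gains~\cite{KHY78,AM81,GA97}. The relaying step of our construction is the signaling idea of~\cite{KHY78}. The energy of fast centralized steering without noise was determined in~\cite{Sei88}. With noise, linear strategies need not be optimal~\cite{Wit68}, and in discrete time they can be worse than nonlinear ones by an unbounded factor~\cite{PS13b}. A converse must therefore cover nonlinear interfaces.

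\smallskip
{\bf Contributions.} We consider subsystems with additive noise, unconstrained inputs, and a drift that is affine up to a bounded Lipschitz term. As in~\cite{NZ20}, errors are measured at the sampling instants. We define a \emph{cut index} $r_*\in\N\cup\{\infty\}$ of the network and prove the following.
\begin{enumerate}[leftmargin=*]
\item If $r_*<\infty$, a linear time-varying local interface makes the sum of the local quadratic functions a stochastic simulation function with arbitrarily small constants (Theorem~\ref{thm:upper}). No LMI or matching condition is assumed, and the individual subsystems need not be stabilizable. The interface is given the next abstract state at the start of each period (cf.\ Remark~\ref{rem:early}).
\item Let the noise be nondegenerate. If $r_*=\infty$, the mean-square state error of all local interfaces is bounded away from zero. Otherwise, the least energy per period for a root-mean-square error $\varepsilon$ is of order $\varepsilon^{-4r_*}$, or $\log(1/\varepsilon)$ if $r_*=0$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}).
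\item For the affine subsystems of~\cite{NZ20}, both LMIs can be dropped, and local interfaces approach the least output error of any centralized input (Corollary~\ref{cor:matched}).
\end{enumerate}
To our knowledge, the characterization and the exponent in (2) are new. They are not captured by the deterministic theory: a network without fixed modes can have $r_*=\infty$ (Remark~\ref{rem:det}), and the local exponent can exceed the centralized one (Section~\ref{sec:case}). Theorem~4.3 of~\cite{NZ20} also applies to general nonlinear subsystems whose storage functions are given. We do not treat that generality.

\smallskip
{\bf Recent Works.} Compositional bisimulation with moment bounds is obtained in~\cite{Sah26} for discrete-time networks under incremental stability. Gaussian-type tubes around noise-free trajectories are derived in~\cite{LJC25} from a bound on the matrix measure of the drift. In both works the error bound contains a term fixed by the noise intensity and the given dynamics. Signaling through a noisy plant is used in~\cite{CG26} to convey a target from a leader to a follower in discrete time.

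\section{Notations and Model Classes}

\subsection{Notations}
We write $\N=\{0,1,\dots\}$, $[N]=\{1,\dots,N\}$, and $S^c=[N]\setminus S$. The Euclidean and spectral norms are $\|\cdot\|$, and the maximum norm of a vector is $\|\cdot\|_\infty$. For a matrix $\Lambda$, the pseudoinverse is $\Lambda^+$, and $|\Lambda|$ is the largest of all absolute row sums and column sums. This norm is submultiplicative and $\|\Lambda\|\le|\Lambda|$. Semicolons denote vertical stacking. All processes are adapted to a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions.

\subsection{Continuous-Time Stochastic Control Systems}
For $i\in[N]$, consider
\begin{equation}\label{eq:sub}
\Sigma_i:\left\{\begin{array}{l}
\dd\xi_i=\big(A_i\xi_i+B_i\nu_i+D_iw_i+b_i(\xi_i,w_i)\big)\dd t+G_i\,\dd\W_i,\\
\zeta_{1i}=C_{1i}\xi_i,\qquad \zeta_{2i}=C_{2i}\xi_i.
\end{array}\right.
\end{equation}
Here $\xi_i\in\R^{n_i}$ is the state, $\nu_i\in\R^{m_i}$ and $w_i$ are the external and internal inputs, and $\zeta_{1i},\zeta_{2i}$ are the external and internal outputs. The process $\W=[\W_1;\dots;\W_N]$ is a standard $(\cF_t)$-Brownian motion. Each $b_i$ is bounded and globally Lipschitz. The subsystem is \emph{affine} if $b_i$ is constant.

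Let $B,C_1,C_2,D,G$ be the block-diagonal matrices formed from the local ones. The interconnection $w=M\zeta_2$, with an arbitrary coupling matrix $M$, gives
\begin{equation}\label{eq:net}
\Sigma:\quad \dd\xi=(A\xi+B\nu+b(\xi))\,\dd t+G\,\dd\W,\qquad \zeta=C_1\xi,
\end{equation}
in dimension $n=\sum_in_i$, where $A=\diag(A_i)+DMC_2$. The noise is \emph{nondegenerate} if $GG^T\succ0$. We denote the $i$th block column of $B$ by $\bar B_i$. We define $F_i$ by
\[
F_ix=[x_i;(MC_2x)_i],
\]
so that $F_i\xi=[\xi_i;w_i]$ is what subsystem $i$ observes, and put $F=[F_1;\dots;F_N]$.

\subsection{Finite Abstractions}
Fix a sampling time $\tau>0$. The abstraction $\widehat\Sigma_i$ is any finite MDP
\[
\hat\xi_i(k+1)=\hat f_i(\hat\xi_i(k),\hat\nu_i(k),\hat w_i(k),\varsigma_i(k)),\qquad
\hat\zeta_{1i}=C_{1i}P_i\hat\xi_i,\quad \hat\zeta_{2i}=C_{2i}P_i\hat\xi_i,
\]
whose state set $\hat X_i$ is a finite set of vectors, with a matrix $P_i$ and i.i.d.\ noise $\varsigma_i$ independent of $\W$. The quantized integrators of~\cite[Section~5]{NZ20} are of this form. As there, the abstractions are interconnected by $\hat w=M\hat\zeta_2$, and their internal input sets contain the resulting values. With $P=\diag(P_i)$ we have $[P_i\hat\xi_i;\hat w_i]=F_iP\hat\xi$.

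The abstract network runs under an arbitrary policy. It is simulated by the controller, which draws each transition at the start of the period. Thus $\hat\nu(k)$ and $\hat\xi(k+1)$ are $\cF_{k\tau}$-measurable. Initial states are deterministic. We put $\hat X=\prod_i\hat X_i$, $\hat\zeta=C_1P\hat\xi$, and
\[
e(k):=\xi(k\tau)-P\hat\xi(k),\qquad
\cE_k:=\EE\int_{k\tau}^{(k+1)\tau}\|\nu(t)\|^2\,\dd t .
\]
The output error is $\zeta(k\tau)-\hat\zeta(k)=C_1e(k)$.

\section{Local Interfaces and Stochastic Simulation Functions}

\begin{definition}\label{def:local}
A local interface specifies $\nu_i(t)$, for $t\in[k\tau,(k+1)\tau)$, as a progressively measurable functional of the path $(F_i\xi(s))_{s\le t}$, of $(\hat\xi_i(j),\hat w_i(j))_{j\le k+1}$, and of $(\hat\nu_i(j))_{j\le k}$. We require the closed loop to have an adapted solution with $\cE_k<\infty$ for all $k$.
\end{definition}

The interface of~\cite{NZ20} is local in this sense. The next notion is that of~\cite[Definition~3.3]{NZ20}. As in the construction given there, the input may vary within a period.

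\begin{definition}
Given an interface, a function $V:\R^n\times\hat X\to\R_{\ge0}$ is a stochastic simulation function (SSF) if $V(x,\hat x)\ge\alpha(\|C_1(x-P\hat x)\|)$ and, for all initial states, abstract policies and $k$,
\[
\EE\big[V(\xi((k+1)\tau),\hat\xi(k+1))\mid\xi(k\tau),\hat\xi(k),\hat\nu(k)\big]
\le\kappa V(\xi(k\tau),\hat\xi(k))+\rho_{\rm ext}(\|\hat\nu(k)\|)+\psi ,
\]
where $\alpha\in\mathcal K_\infty$, $\rho_{\rm ext}\in\mathcal K_\infty\cup\{0\}$, $0<\kappa<1$, and $\psi>0$.
\end{definition}

We will prove such inequalities conditionally on $\cF_{k\tau}$, which is stronger.

\section{Compositional Abstractions for Interconnected Systems}

\subsection{The Cut Condition}
For $r\in\N$ and $S\subseteq[N]$, let
\[
R_i^r:=[\bar B_i,A\bar B_i,\dots,A^r\bar B_i],\qquad
\cR^r_S:=\sum_{i\in S}\im R^r_i,\qquad
\cN_S:=\bigcap_{i\in S}\ker F_i ,
\]
with $\cR^r_\emptyset=\{0\}$ and $\cN_\emptyset=\R^n$. The inputs of $S$ reach the directions in $\cR^r_S$ through at most $r+1$ integrations, and $\cN_S$ consists of the directions that $S$ does not see. The reachable subspace of $(A,B)$ is $\cR:=\cR^{n-1}_{[N]}$.

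\begin{definition}
A set $S\subseteq[N]$ is $r$-closed if $\cR^r_{S^c}\subseteq\cN_S$. The cut condition of order $r$ and its relative version are
\begin{align}
\cR^r_{S^c}&=\cN_S&&\text{for every $r$-closed set $S$},\tag{$\mathrm C_r$}\\
\cR^r_{S^c}&=\cN_S\cap\cR&&\text{for every $r$-closed set $S$}.\tag{$\mathrm C'_r$}
\end{align}
The cut index $r_*$ is the least $r$ for which $(\mathrm C_r)$ holds, and $r_*=\infty$ if there is none.
\end{definition}

In words, if $S^c$ cannot signal to $S$, then $S^c$ must be able to correct every error that $S$ does not see. The empty set is always closed, so $(\mathrm C_r)$ is equivalent to $(\mathrm C'_r)$ together with $\cR=\R^n$. By the Cayley--Hamilton theorem, $r_*\le n-1$ or $r_*=\infty$. Since $x_i=0$ for $x\in\cN_S$ and $i\in S$, we have $r_*=0$ exactly when $B$ has full row rank.

The cut condition has a constructive form, stated for a model without drift or noise.

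\begin{definition}
Let $R=[R^r_1,\dots,R^r_N]$. A protocol of order $r$ with $q\ge1$ rounds is a recursion
\begin{equation}\label{eq:protocol}
v_l=\sum_{l'=0}^{l}K_{ll'}Fx_{l'},\qquad x_{l+1}=x_l+Rv_l,\qquad 0\le l<q,
\end{equation}
in $\R^n$ with block-diagonal gains $K_{ll'}$, so that the block $v_{l,i}$ of $v_l$ depends only on $F_ix_0,\dots,F_ix_l$. Its terminal matrix $L$ is defined by $x_q=Lx_0$. It is a reset protocol if $L\cR=\{0\}$.
\end{definition}

Since $\im(I-L)\subseteq\cR$, the terminal matrix of a reset protocol is a projection with kernel $\cR$. In particular, $L=0$ when $\cR=\R^n$.

Draw an edge $i\to j$ when $i\ne j$ and $F_jR^r_i\ne0$. List the strongly connected components $T_1,\dots,T_{\bar a}$ of this graph so that no edge goes from a later component to an earlier one. The sets $S_0=\emptyset$ and $S_a=T_1\cup\dots\cup T_a$ are then $r$-closed. All proofs are given in the Appendix.

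\begin{lemma}\label{lem:protocol}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $(\mathrm C'_r)$ holds;
\item $\cR^r_{S_a^c}=\cN_{S_a}\cap\cR$ for $a=0,\dots,\bar a$;
\item there is a reset protocol of order $r$.
\end{enumerate}
\end{lemma}

Hence $r_*$ is found by $O(nN)$ rank computations, none of which involves the abstract state sets.

\subsection{Compositional Abstractions under the Cut Condition}\label{sec:interface}
We now turn a reset protocol into a local interface. Fix once and for all a smooth $\phi\ge0$ with compact support in $(0,1)$ and integral one, and put $\phi_s(t)=s^{-1}\phi(t/s)$. During the $k$th period let $x(t):=\xi(t)-P\hat\xi(k+1)$. Subsystem $i$ can evaluate $F_ix(t)$.

A \emph{run at scale $s$} consists of $q$ consecutive intervals $[t_l,t_l+s)$. At time $t_l$, subsystem $i$ computes $v_{l,i}=[v^0_{l,i};\dots;v^r_{l,i}]$ by the first equation in~\eqref{eq:protocol}, using the measured values $F_ix(t_{l'})$. It then applies
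\begin{equation}\label{eq:interface}
\nu_i(t)=\sum_{d=0}^r\phi_s^{(d)}(t-t_l)\,v^d_{l,i},\qquad t_l\le t<t_l+s .
\end{equation}
For a design parameter $J\in\N$, put
\begin{equation}\label{eq:h}
h:=\frac{\tau}{q(2^{J+1}-1)},\qquad h_j:=2^{J-j}h .
\end{equation}
The interface $\mathcal I_h$ fills each period with runs at the scales $h_0,h_1,\dots,h_J=h$, in this order. Each run removes the error left by the previous one, so the short and expensive runs act only on small errors. Below, $h$ always has the form~\eqref{eq:h}, and
\[
g_0(h):=\log(1/h),\qquad g_r(h):=h^{-2r}\quad(r\ge1).
\]

\begin{theorem}\label{thm:upper}
Let the network~\eqref{eq:net}, with arbitrary $G$, satisfy $(\mathrm C_r)$, and fix a reset protocol of order $r$ with $q$ rounds. Let $\Gamma$ bound $|A|$, $|B|$, $|G|$, $|F|$, all $|K_{ll'}|$, $\sup_x\|b(x)\|_\infty$, and $\max_{\hat x\in\hat X}\|P\hat x\|_\infty$. There is a constant $c=c(q,r,\tau,\Gamma)$ such that, under $\mathcal I_h$ and any abstract policy,
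\begin{equation}\label{eq:ssf}
\EE\big[\|e(k+1)\|^2\mid\cF_{k\tau}\big]\le ch^2\|e(k)\|^2+cnh .
\end{equation}
Consequently, for any $\mu_i>0$ and $\bar{\mathcal M}_i\succ0$ and all small $h$,
\begin{equation}\label{eq:V}
V(x,\hat x)=\sum_{i=1}^N\mu_i(x_i-P_i\hat x_i)^T\bar{\mathcal M}_i(x_i-P_i\hat x_i)
\end{equation}
is an SSF with $\rho_{\rm ext}=0$, $\kappa=O(h^2)$, and $\psi=O(h)$. If $h\le1/c$ and $\|e(0)\|_\infty\le\Gamma$, then moreover
\begin{gather}
\sup_{k\ge1}\EE\|e(k)\|^2\le cnh,\qquad \sup_{k\ge0}\cE_k\le cn\,g_r(h),\label{eq:msq}\\
\PP\Big\{\max_{1\le k\le T_d}\|e(k)\|_\infty\ge\varepsilon\Big\}\le2nT_d\exp\Big(-\frac{\varepsilon^2}{ch}\Big)
\qquad(\varepsilon>0,\ T_d\ge1).\label{eq:tail}
\end{gather}
\end{theorem}

\begin{remark}\label{rem:scale}
The constant $c$ does not depend on $N$ in any family of networks with bounded $q$, $r$ and $\Gamma$. The precision certified by~\eqref{eq:tail} at confidence $1-\eta$ is then of order $\sqrt{h\log(2nT_d/\eta)}$. For identical subsystems, the bound of~\cite[Theorem~3.4]{NZ20} gives a precision growing like $\sqrt{NT_d/\eta}$. The general protocol of Lemma~\ref{lem:protocol} may, however, have $q$ and gains that grow with $N$.

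One round suffices, for every $M$, if each $[B_i,\dots,A_i^{r_i}B_i]$ has full row rank and $C_{2i}A_i^dB_i=0$ for $d<r_i$. Indeed, for $d\le r_i$ the matrix $A^d\bar B_i$ is then $A_i^dB_i$ placed in block $i$, so each subsystem can reset its own state with order $r=\max_ir_i$.
\end{remark}

\begin{remark}\label{rem:early}
The term $\rho_{\rm ext}$ and the grid size disappear because $\hat\xi(k+1)$ is drawn at time $k\tau$, whereas the interface of~\cite{NZ20} uses only $\hat\xi(k)$. If $\mathcal I_h$ aims at $P\hat\xi(k)$ instead, the same proof gives~\eqref{eq:ssf} with $\xi((k+1)\tau)-P\hat\xi(k)$ in place of $e(k+1)$. The abstract jump is then added to the error, as it is in~\cite{NZ20}.
\end{remark}

\subsection{Necessity and Optimal Energy}

\begin{theorem}\label{thm:lower}
Let the noise in~\eqref{eq:net} be nondegenerate. There are $c_0>0$ and $\varepsilon_0\in(0,1)$, depending only on the network and on $\tau$, with the following property. If, for some abstractions, policy and initial states, a local interface achieves $\EE\|e(k+1)\|^2\le\varepsilon^2$ for some $k\in\N$ and $0<\varepsilon\le\varepsilon_0$, then
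\[
r_*<\infty\qquad\text{and}\qquad \cE_k\ge c_0\,g_{r_*}(\varepsilon^2).
\]
\end{theorem}

For $r_*\ge1$, the proof takes a set $S$ violating $(\mathrm C_{r_*-1})$ and the noise that arrives, unseen by $S$, during a final window of length of order $\varepsilon^2$. The subsystems in $S^c$ must either correct this noise or report it to $S$. Both options cost energy of order $\varepsilon^{-4r_*}$. Together, the two theorems give our main result.

\begin{corollary}\label{cor:main}
Let the noise in~\eqref{eq:net} be nondegenerate, and fix abstractions, a policy and initial states. Let $\cE^*(\varepsilon)\in[0,\infty]$ be the infimum of $\sup_k\cE_k$ over all local interfaces with $\sup_{k\ge1}\EE\|e(k)\|^2\le\varepsilon^2$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $r_*<\infty$;
\item for every $\psi>0$, some local interface makes~\eqref{eq:V} an SSF with this $\psi$, $\kappa=1/2$ and $\rho_{\rm ext}=0$;
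\item $\cE^*(\varepsilon)<\infty$ for every $\varepsilon>0$.
\end{enumerate}
In that case, as $\varepsilon\to0$,
\[
\cE^*(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon)),& r_*=0,\\ \Theta(\varepsilon^{-4r_*}),& r_*\ge1,\end{cases}
\]
and the linear interfaces $\mathcal I_h$ attain this order.
\end{corollary}

\begin{remark}\label{rem:peak}
The guarantees concern the sampling instants. For nondegenerate noise and $r_*\ge1$, transients between these instants are unavoidable. Any adapted input of finite energy with $\EE\|e(k+1)\|^2\le\varepsilon^2$, local or not, has $\EE\int_{k\tau}^{(k+1)\tau}\|\xi\|^2\dd t\ge c_1\log(1/\varepsilon)$ for some $c_1>0$ and all small $\varepsilon$. This is shown at the end of the proof of Theorem~\ref{thm:lower}.
\end{remark}

For degenerate noise, the cut condition is still needed if an affine network is to follow every abstraction. Call an interface \emph{regular} if $[0,\tau)$ splits into finitely many intervals $[t',t'')$ on which each $\nu_i(t)$ is Lipschitz in the observed path, in the supremum norm and uniformly in $t$, once the abstract signals and the observations up to $t'$ are fixed. Both $\mathcal I_h$ and the interface of~\cite{NZ20} are regular.

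\begin{proposition}\label{prop:anynoise}
Let the network be affine, with arbitrary $G$ and $r_*=\infty$. For every $\varepsilon>0$ there are abstractions with $P=I$ and at most two states each, initial states with $e(0)=0$, and two policies, such that every regular local interface has $\EE\|e(1)\|\ge\varepsilon$ under one of the policies.
\end{proposition}

\section{Construction of Simulation Functions for Stabilizable Systems}

Uncontrollable modes may contribute an error that no input can remove. Under the relative cut condition, $\mathcal I_h$ removes the rest.

\begin{theorem}\label{thm:stab}
Let $(A,B)$ be stabilizable, let $(\mathrm C'_r)$ hold, and let $\im P\subseteq\cR$. Fix a reset protocol with terminal matrix $L$. There is a positive-definite quadratic form in $x-P\hat x$ that is an SSF under $\mathcal I_h$, with $\rho_{\rm ext}=0$, for all small $h$. Moreover, for fixed initial states and uniformly over abstract policies,
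\[
\sup_{k\ge1}\EE\|e(k)-L\xi(k\tau)\|^2=O(h).
\]
\end{theorem}

We apply this to the class of~\cite{NZ20}. The following is their Assumption~5.2, imposed on every subsystem.

\begin{assumption}\label{asm:matched}
Each $\Sigma_i$ is affine, $(A_i,B_i)$ is stabilizable, and $B_iQ_i=A_iP_i$ and $D_i=B_iH_i$ for some matrices $Q_i,H_i$.
\end{assumption}

\begin{corollary}\label{cor:matched}
Let Assumption~\ref{asm:matched} hold, with arbitrary $M$, $G$ and $\tau$, and fix the initial states. For every $\varepsilon>0$ there is a local interface with the following properties.
\begin{enumerate}[label=(\roman*)]
\item A function of the form~\eqref{eq:V} is an SSF with $\rho_{\rm ext}=0$.
\item For each abstract policy there are random variables $\Delta_k$ with $\EE\Delta_k^2\le\varepsilon^2$ such that, almost surely,
\[
\|\zeta(k\tau)-\hat\zeta(k)\|\le\|\zeta'(k\tau)-\hat\zeta(k)\|+\Delta_k,\qquad k\ge1,
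\]
whenever $\zeta'$ is the output of $\Sigma$ under another adapted input, possibly centralized, with the same noise and initial state.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not compare with the numerical values of $\psi$ in~\cite{NZ20}. The Gronwall step in the proof of their Theorem~5.5 produces the noise term $\tau e^{-\tilde\kappa\tau}G^T\bar{\mathcal M}G$. For the scalar closed loop $\dd\xi=-\frac{\tilde\kappa}2\xi\,\dd t+G\,\dd\W$ with $\xi(0)=0$, $\hat\xi\equiv0$ and $\bar{\mathcal M}=1$, the exact value is $G^2(1-e^{-\tilde\kappa\tau})/\tilde\kappa$, which is larger. That constant therefore needs correction. Our proofs do not use it.
\end{remark}

\section{Case Study}\label{sec:case}

In the following networks every coordinate is driven by its own Brownian motion of a fixed positive intensity, and we display only the drift. None of them satisfies Assumption~\ref{asm:matched}.

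\smallskip
{\bf Rooms with radiators.} We add a radiator temperature $Z_i$ to each room of the circular building in~\cite{NZ20}. With positive conduction factors and $w_i=T_{i-1}+T_{i+1}$,
\[
\dot T_i=-(2\eta+\beta+\theta)T_i+\theta Z_i+\eta w_i+\beta T_e,\qquad
\dot Z_i=\theta'(T_i-Z_i)+\nu_i .
\]
The coupling acts on the room and the input acts on the radiator, so $D_i=B_iH_i$ has no solution. The local test in Remark~\ref{rem:scale} holds with $r_i=1$, and hence $r_*=1$. If $(x^T_i,x^Z_i)$ are the two local errors, the one-round protocol is
\[
v^1_{0,i}=-x_i^T/\theta,\qquad v^0_{0,i}=-x_i^Z-\theta'x_i^T/\theta .
\]
For abstract temperatures in a fixed range, \eqref{eq:tail} holds with $c$ independent of the number of rooms. The optimal energy is $\Theta(\varepsilon^{-4})$.

\smallskip
{\bf A ring of unstabilizable subsystems.} Let $N\ge3$, take indices modulo $N$, and let
\[
\dot u_i=\nu_i,\qquad \dot z_i=z_i+u_{i+1},\qquad w_i=[u_{i-1};u_{i+1}].
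\]
Only subsystem $i$ sees the unstable coordinate $z_i$, and only subsystem $i+1$ can move it. The two columns of $R_i^1$ are the unit vectors of $u_i$ and $z_{i-1}$. In terms of the current coordinates in~\eqref{eq:protocol}, take $v_{0,i}=[z_i-u_i;0]$ and $v_{1,i}=[-u_i;-u_{i-1}]$. The first round copies $z_i$ into $u_i$, and the second sets every coordinate to zero. Thus $r_*=1$ and $q=2$, and for abstract states in a fixed range $c$ is again independent of $N$.

\smallskip
{\bf The cost of local information.} Let $\Sigma_1$ have state $x_1$ and $\Sigma_2$ have state $[x_2;x_3;x_4]$, where
\begin{gather*}
\dot x_1=\nu_1,\qquad \dot x_2=\nu_2,\qquad \dot x_3=x_2,\qquad \dot x_4=x_4+ax_3+w_2,\\
w_1=m(x_2-x_3),\qquad w_2=x_1 .
\end{gather*}
With unit vectors $\mathsf u_j$, we have $\cR^1_{\{1\}}=\spn(\mathsf u_1,\mathsf u_4)$, $\cR^1_{\{2\}}=\spn(\mathsf u_2,\mathsf u_3)$, and $A\mathsf u_3=a\mathsf u_4$. Viewed as a single subsystem, the network has index one. The set $\{2\}$ is never closed. The set $\{1\}$ is closed exactly when $m=0$, and then $\cN_{\{1\}}=\spn(\mathsf u_2,\mathsf u_3,\mathsf u_4)$. Corollary~\ref{cor:main} gives the following.
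\begin{center}
\begin{tabular}{c|c|c|c}
parameters & $r_*$ & local energy & centralized energy\\ \hline
$m\ne0$ & $1$ & $\Theta(\varepsilon^{-4})$ & $\Theta(\varepsilon^{-4})$\\
$m=0$, $a\ne0$ & $2$ & $\Theta(\varepsilon^{-8})$ & $\Theta(\varepsilon^{-4})$\\
$m=0$, $a=0$ & $\infty$ & infeasible for small $\varepsilon$ & $\Theta(\varepsilon^{-4})$
\end{tabular}
\end{center}
For $m\ne0$ and $a=0$, the matrix $\left[\begin{smallmatrix}A-I&\bar B_2\\F_1&0\end{smallmatrix}\right]$ has rank $3<4$, so the eigenvalue $1$ is a fixed mode~\cite{AC81}. No linear time-invariant local feedback stabilizes this network~\cite{WD73}, yet $\mathcal I_h$ attains the centralized order of energy.

\begin{remark}\label{rem:det}
Absence of fixed modes does not imply $r_*<\infty$. Let $\Sigma_1$ be $\dot x_1=\nu_1$ with $w_1=x_3$, and let $\Sigma_2$ be $\dot x_2=w_2=x_1$, $\dot x_3=x_2$ with $B_2=0$. The network is controllable and observable from subsystem~$1$. For every $r$, the set $\{1\}$ is $r$-closed and $\cN_{\{1\}}=\spn(\mathsf u_2)\ne\{0\}=\cR^r_{\{2\}}$.
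\end{remark}

\section{Discussion}

For networks with nondegenerate additive noise, unconstrained inputs, and a drift that is affine up to a bounded Lipschitz term, the cut index decides whether local interfaces can make the sampled state error arbitrarily small. It also gives the exact order of the required energy. Several questions are not settled here. For degenerate noise, our exponent is only an upper bound. When only an output has to be precise, the cut condition is sufficient but need not be necessary. We did not determine how the constant in the lower bound depends on $N$. Bounded inputs and general nonlinear drifts are outside the scope of our arguments.

\begin{thebibliography}{LSAZ22}

\bibitem[AC81]{AC81} B.~D.~O. Anderson and D.~J. Clements. Algebraic characterization of fixed modes in decentralized control. \emph{Automatica}, 17:703--712, 1981.

\bibitem[AM81]{AM81} B.~D.~O. Anderson and J.~B. Moore. Time-varying feedback laws for decentralized control. \emph{IEEE Trans. Automat. Control}, 26:1133--1139, 1981.

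\bibitem[B$^+$23]{Bad23} T.~Badings, L.~Romao, A.~Abate, D.~Parker, H.~A. Poonawala, M.~Stoelinga, and N.~Jansen. Robust control for dynamical systems with non-Gaussian noise via formal abstractions. \emph{J. Artificial Intelligence Res.}, 76:341--391, 2023.

\bibitem[CG26]{CG26} G.~Chen and D.~G\"und\"uz. The control plant as a communication channel: Implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.

\bibitem[CM76]{CM76} J.~P. Corfmat and A.~S. Morse. Decentralized control of linear multivariable systems. \emph{Automatica}, 12:479--495, 1976.

\bibitem[FKK72]{FKK72} M.~Fujisaki, G.~Kallianpur, and H.~Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.}, 9:19--40, 1972.

\bibitem[GA97]{GA97} Z.~Gong and M.~Aldeen. Stabilization of decentralized control systems. \emph{J. Math. Systems Estim. Control}, 7, 1997.

\bibitem[GP09]{GP09} A.~Girard and G.~J. Pappas. Hierarchical control system design using approximate simulation. \emph{Automatica}, 45:566--571, 2009.

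\bibitem[KHY78]{KHY78} H.~Kobayashi, H.~Hanafusa, and T.~Yoshikawa. Controllability under decentralized information structure. \emph{IEEE Trans. Automat. Control}, 23:182--188, 1978.

\bibitem[LJC25]{LJC25} Z.~Liu, S.~Jafarpour, and Y.~Chen. Safety verification of nonlinear stochastic systems via probabilistic tube. arXiv:2503.03328, 2025.

\bibitem[LS01]{LS01} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I: General Theory}. Springer, second edition, 2001.

\bibitem[LSAZ22]{LSAZ22} A.~Lavaei, S.~Soudjani, A.~Abate, and M.~Zamani. Automated verification and synthesis of stochastic hybrid systems: A survey. \emph{Automatica}, 146:110617, 2022.

\bibitem[LSZ18]{LSZ18} A.~Lavaei, S.~Soudjani, and M.~Zamani. From dissipativity theory to compositional construction of finite Markov decision processes. In \emph{Proc. HSCC}, 2018. arXiv:1712.07793.

\bibitem[NSZ21]{NSZ21} A.~Nejati, S.~Soudjani, and M.~Zamani. Compositional abstraction-based synthesis for continuous-time stochastic hybrid systems. \emph{European J. Control}, 57:82--94, 2021.

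\bibitem[NZ20]{NZ20} A.~Nejati and M.~Zamani. Compositional construction of finite MDPs for continuous-time stochastic systems: A dissipativity approach. arXiv:2005.01970, 2020.

\bibitem[PS13a]{PS13a} S.~Y. Park and A.~Sahai. Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence. arXiv:1308.5045, 2013.

\bibitem[PS13b]{PS13b} S.~Y. Park and A.~Sahai. An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics. arXiv:1308.5044, 2013.

\bibitem[S$^+$26]{Sah26} S.~Saharsh, S.~Belamfedel Alaoui, A.~Swikir, P.~Jagtap, and A.~Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.

\bibitem[Sei88]{Sei88} T.~I. Seidman. How violent are fast controls? \emph{Math. Control Signals Systems}, 1:89--95, 1988.

\bibitem[WD73]{WD73} S.-H. Wang and E.~J. Davison. On the stabilization of decentralized control systems. \emph{IEEE Trans. Automat. Control}, 18:473--478, 1973.

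\bibitem[Wit68]{Wit68} H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6:131--147, 1968.

\end{thebibliography}

\section{Appendix}

\begin{proof}\textbf{(Lemma~\ref{lem:protocol})}
The sets $S_a$ are $r$-closed, so (i) implies (ii).

Assume (ii). Say that subsystem $i$ \emph{knows} a linear form $\lambda=\lambda(x_0)$ if $\lambda$ is a linear function of its observations so far. Suppose that $i$ knows $\lambda$ and $i\to j$, and choose $v$ with $F_jR^r_iv\ne0$. In two consecutive rounds let $i$ play $\lambda v$ and then $-\lambda v$, while all others play zero. The state returns to its previous value, and $j$ learns $\lambda$ from $F_j(x_{l+1}-x_l)=\lambda F_jR_i^rv$.

For a component $T$, let $F_T$ stack the $F_i$ and let $R_T$ juxtapose the $R_i^r$, $i\in T$. By relaying one scalar at a time, all members of $T$ learn $F_Tx$, where $x$ is the current state, and $x$ is left unchanged. In one further round they can apply
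\[
x\mapsto L_Tx,\qquad L_T:=I-R_T(F_TR_T)^+F_T .
\]
Put $\mathcal V_a:=\cR^r_{S_a^c}=\cN_{S_a}\cap\cR$, so that $\mathcal V_0=\cR$ and $\mathcal V_{\bar a}=\{0\}$. For $T=T_a$, the two descriptions give
\[
\mathcal V_{a-1}=\im R_T+\mathcal V_a,\qquad \mathcal V_a=\mathcal V_{a-1}\cap\ker F_T .
\]
If $x\in\mathcal V_{a-1}$, then $F_Tx\in\im(F_TR_T)$, and hence $F_TL_Tx=0$. Also $L_Tx\in\mathcal V_{a-1}$. Thus $L_T\mathcal V_{a-1}\subseteq\mathcal V_a$. Applying $L_{T_1},\dots,L_{T_{\bar a}}$ in turn is therefore a reset protocol, which proves (iii).

Assume (iii). Let $S$ be $r$-closed and $x_0\in\cN_S\cap\cR$. By induction on $l$, we have $x_l\in x_0+\cR^r_{S^c}\subseteq\cN_S$, because the members of $S$ have observed only zeros and so play zero. Since $x_q=0$, it follows that $x_0\in\cR^r_{S^c}$. The reverse inclusion holds because $S$ is $r$-closed. This proves (i).
\end{proof}

We next estimate one period of $\mathcal I_h$. On each round the input is a smooth function of time with coefficients fixed at the start of the round, and the drift is Lipschitz. The closed loop therefore has a unique strong solution with locally bounded second moments, and $\mathcal I_h$ is a local interface.

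Fix $k$. For a random vector $X$ with coordinates $X_a$, let $\nr X$ denote either of
\[
\nr X_2:=\big(n^{-1}\EE[\|X\|^2\mid\cF_{k\tau}]\big)^{1/2},\qquad
\nr X_{\rm sg}:=\max_a\,\inf\{u>0:\EE\exp(X_a^2/u^2)\le2\}.
\]
Both satisfy the triangle inequality and $\nr{\Lambda X}\le|\Lambda|\nr X$. For $X\in\R^n$, both are at most $2u$ if $\|X\|_\infty\le u$, or if $X$ is centered Gaussian, independent of $\cF_{k\tau}$, with coordinate variances at most $u^2$. In the next lemma and in the proofs of Theorems~\ref{thm:upper} and~\ref{thm:stab}, $c$ denotes constants depending only on $q,r,\tau,\Gamma$.

\begin{lemma}\label{lem:period}
Consider any reset protocol, with $\Gamma$ as in Theorem~\ref{thm:upper}. Under $\mathcal I_h$, for both choices of $\nr\cdot$,
\begin{equation}\label{eq:period}
\nr{(I-L)e(k+1)}\le c\big(h\nr{e(k)}+\sqrt h\big).
\end{equation}
If $L=0$, then also $\cE_k\le c\,(n+\EE\|e(k)\|^2)\sum_{j=0}^Jh_j^{-2r}$.
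\end{lemma}

\begin{proof}
Of the abstraction we use only that $\|P\hat\xi\|_\infty\le\Gamma$ and that $\hat\xi(k+1)$ is $\cF_{k\tau}$-measurable. The process $x(t)=\xi(t)-P\hat\xi(k+1)$ satisfies
\[
\dd x=(Ax+B\nu+\beta)\,\dd t+G\,\dd\W,\qquad \beta:=AP\hat\xi(k+1)+b(\xi),\qquad\|\beta\|_\infty\le c .
\]

\emph{One run.} Consider a run at scale $s\le\tau$, and write $x_l=x(t_l)$. Let $\Phi_s=\int_0^se^{A(s-t)}\phi_s(t)\,\dd t$. Integration by parts gives $\int_0^se^{A(s-t)}\phi_s^{(d)}(t)\,\dd t=\Phi_sA^d$. By~\eqref{eq:interface},
\[
x_{l+1}=e^{As}x_l+\Phi_sRv_l+\omega_l,\qquad
\omega_l:=\int_{t_l}^{t_l+s}e^{A(t_l+s-t)}(\beta\,\dd t+G\,\dd\W).
\]
Here $|R|\le c$, both $|e^{As}-I|$ and $|\Phi_s-I|$ are at most $e^{\Gamma s}-1\le cs$, and $\nr{\omega_l}\le c\sqrt s$. Induction over the $q$ rounds yields
\begin{equation}\label{eq:vl}
\nr{x_l}+\nr{v_l}\le c\big(\nr{x_0}+\sqrt s\big),\qquad 0\le l<q .
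\end{equation}
Hence $x_{l+1}=x_l+Rv_l+\delta_l$ with $\nr{\delta_l}\le c(s\nr{x_0}+\sqrt s)$. Subtract the solution of~\eqref{eq:protocol} with the same $x_0$. The difference obeys the same linear recursion, started at zero and forced by the $\delta_l$. A second induction gives
\begin{equation}\label{eq:run}
\nr{x_q-Lx_0}\le c\big(s\nr{x_0}+\sqrt s\big).
\end{equation}

\emph{One period.} Let $y_j$ be the value of $x$ at the start of run $j$, and let $y_{J+1}=e(k+1)$. Then $\nr{y_0}\le\nr{e(k)}+c$. Put $\eta_j=y_{j+1}-Ly_j$. By~\eqref{eq:run}, $\nr{\eta_j}\le c(h_j\nr{y_j}+\sqrt{h_j})$. Since $L^2=L$,
\[
y_{j+1}=Ly_0+L\sum_{j'<j}\eta_{j'}+\eta_j .
\]
We have $|L|\le c$, $\sum_jh_j\le\tau$ and $\sum_j\sqrt{h_j}\le4\sqrt\tau$. Therefore
\[
\nr{y_{j+1}}\le c(1+\nr{y_0})+c\sum_{j'\le j}h_{j'}\nr{y_{j'}},
\]
and the discrete Gronwall inequality gives $\nr{y_j}\le c(1+\nr{e(k)})$ for all $j$. It follows that
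\begin{equation}\label{eq:eta}
\nr{\eta_j}\le c\big(h_j\nr{e(k)}+\sqrt{h_j}\big).
\end{equation}
As $(I-L)y_{J+1}=(I-L)\eta_J$, this proves~\eqref{eq:period}.

\emph{Energy.} Let $L=0$. Then $\nr{y_j}\le c\sqrt{h_j}\,(1+\nr{e(k)})$ for $0\le j\le J$. For $j\ge1$ this follows from~\eqref{eq:eta}, since $y_j=\eta_{j-1}$ and $h_{j-1}=2h_j$. For $j=0$ it follows from $h_0\ge\tau/(2q)$. By~\eqref{eq:vl}, every round of run $j$ has
\[
\EE\|v_l\|^2\le ch_j\big(n+\EE\|e(k)\|^2\big).
\]
Since $\int(\phi_s^{(d)})^2=s^{-2d-1}\int(\phi^{(d)})^2$, the integral of $\|\nu\|^2$ over that round is at most $ch_j^{-2r-1}\|v_l\|^2$. Summing over rounds and runs completes the proof.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:upper})}
Under $(\mathrm C_r)$ a reset protocol exists by Lemma~\ref{lem:protocol}, and $L=0$. Squaring~\eqref{eq:period} for $\nr\cdot_2$ gives~\eqref{eq:ssf}. Let $\underline\lambda$ and $\overline\lambda$ be the extreme eigenvalues of $\diag(\mu_i\bar{\mathcal M}_i)$. Then~\eqref{eq:V} is an SSF with
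\[
\alpha(s)=\frac{\underline\lambda s^2}{1+\|C_1\|^2},\qquad
\kappa=ch^2\,\overline\lambda/\underline\lambda,\qquad \psi=\overline\lambda\,cnh,
\]
as soon as $\kappa<1$.

Now let $h$ be so small that the coefficients of the $e(k)$ terms in~\eqref{eq:ssf} and~\eqref{eq:period} are at most $1/2$. Starting from $\|e(0)\|_\infty\le\Gamma$, induction gives $\EE\|e(k)\|^2\le cnh$ and $\nr{e(k)}_{\rm sg}\le c\sqrt h$ for all $k\ge1$. Markov's inequality and a union bound over $nT_d$ coordinates give~\eqref{eq:tail}. Finally, $\sum_jh_j^{-2r}\le2h^{-2r}$ for $r\ge1$, while for $r=0$ the sum is $J+1\le\log_2(1+\tau/h)$. The energy bound in~\eqref{eq:msq} now follows from Lemma~\ref{lem:period}, after enlarging $c$.
\end{proof}

The converse uses the following case of the nonlinear filtering equation; see~\cite{FKK72} and~\cite[Theorem~8.1]{LS01}. On $[t_0,t_1]$, let $\W'$ be a standard Brownian motion for a filtration $(\mathcal G_t)$, and let $\varphi$ be progressively measurable with $\EE\int\|\varphi_t\|^2\dd t<\infty$. Let $U$ be a $\mathcal G_{t_0}$-measurable random element of a Polish space. Put
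\[
Y_t=\int_{t_0}^t\varphi_u\,\dd u+\W'_t-\W'_{t_0},\qquad
\cY_t=\sigma(U,\,Y_u:u\le t),\qquad \bar\varphi_t=\EE[\varphi_t\mid\cY_t],
\]
with the $\sigma$-fields completed. Then $I_t=Y_t-\int_{t_0}^t\bar\varphi_u\dd u$ is a $(\cY_t)$-Brownian motion, and every bounded $\mathcal G_{t_0}$-measurable $\chi$ satisfies
\[
\EE[\chi\mid\cY_{t_1}]=\EE[\chi\mid U]+\int_{t_0}^{t_1}\EE[\chi(\varphi_t-\bar\varphi_t)\mid\cY_t]^T\,\dd I_t .
\]
Suppose that $|\chi|\le1$ and $\EE[\chi\mid U]=0$. The It\^o isometry, Jensen's inequality and the least-squares property of $\bar\varphi$ then give, for every $(\cY_t)$-adapted square-integrable $\varphi^0$,
\begin{equation}\label{eq:filter}
\EE\big(\EE[\chi\mid\cY_{t_1}]\big)^2\le\EE\int_{t_0}^{t_1}\|\varphi_t-\varphi^0_t\|^2\,\dd t .
\end{equation}

\begin{proof}\textbf{(Theorem~\ref{thm:lower})}
Put $t_1=(k+1)\tau$. Constants $C$ depend only on the network and on $\tau$. Steps 1--4 treat $r_*\ge1$, including $r_*=\infty$. Step~5 treats $r_*=0$.

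\emph{Step 1: the cut.} Let $r=r_*$ if $r_*$ is finite, and $r=n$ otherwise. Since $(\mathrm C_{r-1})$ fails, there is a set $S$ with $\cR^{r-1}_{S^c}\subsetneq\cN_S$, that is, $\cN_S^\perp\subsetneq(\cR^{r-1}_{S^c})^\perp$. Choose a basis of $\cN_S^\perp$ that is orthonormal for the inner product $u^TGG^Tu'$, and let these vectors be the rows of $\bar F$. Extend the basis by one more orthonormal vector $p\in(\cR^{r-1}_{S^c})^\perp$. Then $\ker\bar F=\cN_S$, the processes $\bar FG\W$ and $p^TG\W$ are independent standard Brownian motions, and
\begin{equation}\label{eq:vanish}
\bar FA^d\bar B_i=0,\qquad p^TA^d\bar B_i=0\qquad(i\in S^c,\ 0\le d<r).
\end{equation}
If $r_*=\infty$, then~\eqref{eq:vanish} holds for all $d$ by the Cayley--Hamilton theorem. If $S=\emptyset$, the matrix $\bar F$ and the process $Y$ below are absent.

\emph{Step 2: the final window.} Let $0<s\le\tau$ and $t_0=t_1-s$. For $t\in[t_0,t_1]$ write
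\[
\xi(t)=e^{A(t-t_0)}\xi(t_0)+x_S(t)+x_{S^c}(t)+z(t),
\]
where, for $T\in\{S,S^c\}$,
\[
x_T(t)=\sum_{i\in T}\int_{t_0}^te^{A(t-u)}\bar B_i\nu_i(u)\,\dd u,\qquad
z(t)=\int_{t_0}^te^{A(t-u)}\big(b(\xi)\,\dd u+G\,\dd\W\big).
\]
We have $z(t)=\int_{t_0}^tf_u\,\dd u+G(\W_t-\W_{t_0})$ with $f=Az+b(\xi)$, and $\EE\|f_t\|^2\le C$ because $b$ is bounded. Define
\[
\gamma:=s+s^{2r}\cE_k\quad\text{if }r_*<\infty,\qquad \gamma:=s\quad\text{if }r_*=\infty .
\]
For $i\in S^c$ and $0\le u\le\tau$, \eqref{eq:vanish} gives $\bar F\bar B_i=0$, $\|\bar FAe^{Au}\bar B_i\|\le Cu^{r-1}$, and $\|p^Te^{Au}\bar B_i\|\le Cu^r$. Both kernels vanish if $r_*=\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
\EE\int_{t_0}^{t_1}\|\bar F(\dot x_{S^c}+f)\|^2\dd t\le C\gamma,\qquad
\EE\varrho^2\le Cs\gamma,
\end{equation}
where $\varrho:=p^Tx_{S^c}(t_1)+\int_{t_0}^{t_1}p^Tf_t\,\dd t$.

\emph{Step 3: what $S$ can learn.} Let $\theta=p^TG(\W_{t_1}-\W_{t_0})$, a centered Gaussian variable of variance $s$, and let $\chi$ be its sign. Let $U$ consist of the path of $\xi$ on $[0,t_0]$, the abstract states up to step $k+1$, and the abstract inputs up to step $k$. It is $\cF_{t_0}$-measurable, so $\EE[\chi\mid U]=0$. Put
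\[
Y_t=\bar F\big(\xi(t)-e^{A(t-t_0)}\xi(t_0)\big),\qquad \cY_t=\sigma(U,\,Y_u:t_0\le u\le t).
\]
Then $\dd Y=\varphi\,\dd t+\bar FG\,\dd\W$ with $\varphi=\bar F(\dot x_S+\dot x_{S^c}+f)$, which is square integrable because $\cE_k<\infty$.

For $i\in S$ we have $\ker\bar F\subseteq\ker F_i$, so $F_i\xi$ is $(\cY_t)$-adapted. Since the interface is local, $\nu_i$ is $(\cY_t)$-adapted for $i\in S$. The same then holds for $x_S$ and for $\varphi^0:=\bar F\dot x_S$.

Let $\mathcal G_t=\cF_t\vee\sigma(\theta)=\cF_t\vee\sigma(p^TG(\W_{t_1}-\W_t))$ for $t\in[t_0,t_1]$. The increments of $\bar FG\W$ after time $t$ are independent of $\mathcal G_t$. Thus $\bar FG\W$ is a $(\mathcal G_t)$-Brownian motion, and $\chi$ is $\mathcal G_{t_0}$-measurable. By~\eqref{eq:filter} and~\eqref{eq:small}, the variable $\bar\chi:=\EE[\chi\mid\cY_{t_1}]$ satisfies
\[
\EE\bar\chi^2\le C\gamma .
\]
For $S=\emptyset$ this holds because $\bar\chi=0$.

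\emph{Step 4: the error.} We have $p^Te(k+1)=\theta+\Xi+\varrho$, where
\[
\Xi=p^T\big(e^{As}\xi(t_0)+x_S(t_1)-P\hat\xi(k+1)\big)
\]
is $\cY_{t_1}$-measurable. It is square integrable because the other three terms are. The variable $\chi-\bar\chi$ is orthogonal to $\Xi$ and has second moment at most one. Since $\EE[\theta\chi]=\sqrt{2s/\pi}$,
\begin{align*}
\|p\|\,\varepsilon&\ge\EE\big[p^Te(k+1)\,(\chi-\bar\chi)\big]\\
&=\EE[\theta\chi]-\EE[\theta\bar\chi]+\EE[\varrho(\chi-\bar\chi)]
\ge\sqrt s\,\big(\sqrt{2/\pi}-C\sqrt\gamma\big).
\end{align*}
Take $s=4\|p\|^2\varepsilon^2$, which is at most $\tau$ for small $\varepsilon_0$. As $\sqrt{2/\pi}>1/2$, we obtain $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$. Decrease $\varepsilon_0$ so that $s\le\gamma_0/2$. If $r_*=\infty$, this contradicts $\gamma=s$. Otherwise
\[
\cE_k\ge\tfrac12\gamma_0\,s^{-2r_*}=c_0\,\varepsilon^{-4r_*}.
\]

\emph{Step 5: the logarithmic bound.} Choose $p$ with $\|G^Tp\|=1$, and put $p_t=e^{A^T(t_1-t)}p$. Fix $s_0\in(0,\tau]$ such that $\|G^Tp_t\|^2\ge1/2$ on $[t_1-s_0,t_1]$. The process $X_t=p_t^T\xi(t)-p^TP\hat\xi(k+1)$ satisfies
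\[
\dd X_t=a_t\,\dd t+p_t^TG\,\dd\W,\qquad a_t=p_t^T(B\nu+b(\xi)),\qquad \EE X_{t_1}^2\le\|p\|^2\varepsilon^2 .
\]
With $u_t=t_1-t+\varepsilon^2$, It\^o's formula gives, for almost every $t\in[t_1-s_0,t_1]$,
\[
\frac{\dd}{\dd t}\frac{\EE X_t^2}{u_t}
=\EE\Big(\frac{X_t}{u_t}+a_t\Big)^2-\EE a_t^2+\frac{\|G^Tp_t\|^2}{u_t}
\ge-\EE a_t^2+\frac1{2u_t}.
\]
Integrating, we find
\begin{equation}\label{eq:log}
\EE\int_{t_1-s_0}^{t_1}a_t^2\,\dd t\ge\tfrac12\log(s_0/\varepsilon^2)-\|p\|^2 .
\end{equation}
The left side is at most $C(\cE_k+1)$, which proves the theorem for $r_*=0$.

For Remark~\ref{rem:peak}, note that $r_*\ge1$ allows us to choose $p$ with $p^TB=0$. Repeat Step~5 with $p_t\equiv p$. The drift of $X$ is now $a_t=p^T(A\xi+b(\xi))$, and~\eqref{eq:log} gives the stated bound.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:main})}
By Theorem~\ref{thm:upper}, with $\Gamma\ge\|e(0)\|_\infty$, (i) implies (ii) and (iii). Under (ii), $\limsup_k\EE V(\xi(k\tau),\hat\xi(k))\le2\psi$. Hence each of (ii) and (iii) yields local interfaces with arbitrarily small mean-square error at some sampling instant, and Theorem~\ref{thm:lower} gives (i). The lower bound on $\cE^*$ is also Theorem~\ref{thm:lower}. Consecutive values of $h$ in~\eqref{eq:h} differ by a factor of at most three, so for small $\varepsilon$ we can choose $h$ with $\varepsilon^2/3\le cnh\le\varepsilon^2$. Then~\eqref{eq:msq} with $r=r_*$ gives the upper bound.
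\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:anynoise})}
There is a set $S$ with $\mathcal V:=\cR^{n-1}_{S^c}\subsetneq\cN_S$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$, and choose $x\in\cN_S$ with $\|\Pi x\|=2\varepsilon$. Take $\hat X_i=\{0,x_i\}$ and $\hat\xi_i(k+1)=\hat\nu_i(k)\in\hat X_i$, with $\xi(0)=\hat\xi(0)=0$. Let $\xi$ and $\xi'$ be the trajectories under the policies $\hat\nu\equiv0$ and $\hat\nu\equiv x$, with the same noise.

The members of $S$ receive the same abstract signals in both cases. As $\mathcal V$ is $A$-invariant, $\delta=\Pi(\xi-\xi')$ satisfies
\[
\dot\delta=\Pi A\delta+\sum_{i\in S}\Pi\bar B_i(\nu_i-\nu_i'),\qquad F_i(\xi-\xi')=F_i\delta\quad(i\in S).
\]
Regularity and Gronwall's inequality, applied on one interval after another, give $\delta=0$ on $[0,\tau]$. Thus $\Pi(e(1)-e'(1))=\Pi x$, and $\|e(1)\|+\|e'(1)\|\ge2\varepsilon$ almost surely.
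\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:stab})}
The kernel $\cR$ of the projection $L$ is $A$-invariant and contains $\im B$ and $\im P$. Hence $Z=L\xi$ satisfies $Z(k\tau)=Le(k)$ and
\begin{equation}\label{eq:Z}
\dd Z=(LAZ+Lb(\xi))\,\dd t+LG\,\dd\W .
\end{equation}
The restriction of $LA$ to $\im L$ is similar to the map induced by $A$ on $\R^n/\cR$, which is Hurwitz by stabilizability. There is therefore an inner-product norm $\|\cdot\|_*$ on $\im L$ in which $e^{\tau LA}$ has norm at most some $\lambda\in(0,1)$. Since $b$ is bounded and $(\lambda u+v)^2\le\lambda u^2+v^2/(1-\lambda)$,
\[
\EE\big[\|Le(k+1)\|_*^2\mid\cF_{k\tau}\big]\le\lambda\|Le(k)\|_*^2+\psi_0,
\]
with $\psi_0$ independent of $h$. The form $V(e)=\|(I-L)e\|^2+\|Le\|_*^2$ is positive definite. By~\eqref{eq:period},
\[
\EE[V(e(k+1))\mid\cF_{k\tau}]\le\lambda V(e(k))+ch^2\|e(k)\|^2+cnh+\psi_0 .
\]
For small $h$, it follows that $V$ is an SSF with $\kappa=(1+\lambda)/2$, and that $\sup_k\EE\|e(k)\|^2$ is bounded uniformly in $h$ and in the policy. Applying~\eqref{eq:period} once more gives $\EE\|(I-L)e(k)\|^2=O(h)$ uniformly in $k\ge1$. This is the claim, because $(I-L)e(k)=e(k)-L\xi(k\tau)$.
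\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:matched})}
Let $\tilde R_i=[B_i,A_iB_i,\dots,A_i^{n_i-1}B_i]$. The map induced by $A_i$ on $\R^{n_i}/\im\tilde R_i$ is Hurwitz, hence injective. So $A_iP_i=B_iQ_i$ implies $\im P_i\subseteq\im\tilde R_i$. Let $\Pi_i$ and $\Pi_i'$ be the orthogonal projections onto $(\im\tilde R_i)^\perp$ and $(\im C_{1i}\tilde R_i)^\perp$, and put
\[
L_i=\big(I-\tilde R_i(C_{1i}\tilde R_i)^+C_{1i}\big)\Pi_i .
\]
Then $L_i\tilde R_i=0$, $\im(I-L_i)\subseteq\im\tilde R_i$, and $C_{1i}L_i=\Pi_i'C_{1i}$.

As in~\cite{NZ20}, cancel the internal input by setting $\nu_i=-H_iw_i+\tilde\nu_i$. For the resulting isolated subsystem, $v_0=\tilde R_i^+(L_i-I)x_0$ is a one-round reset protocol with terminal matrix $L_i$. Let $\tilde\nu_i$ be given by the corresponding interface $\mathcal I_h$, and apply Theorem~\ref{thm:stab} to each subsystem. The inequalities in its proof hold conditionally on $\cF_{k\tau}$, so they can be added. This gives (i), with $\kappa=\max_i\kappa_i$ and $\psi=\sum_i\psi_i$.

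Let $L=\diag(L_i)$ and $\Pi'=\diag(\Pi_i')$. Since $L_iB_i=0$, $L_iD_i=0$, and $b_i$ is constant, the process $L_i\xi_i$ solves an equation of the form~\eqref{eq:Z} that involves no input. The trajectory $\xi'$ under any other input therefore has $L\xi'=L\xi$. Using $LP=0$, we get
\[
\|C_1L\xi(k\tau)\|=\big\|\Pi'C_1\big(\xi'(k\tau)-P\hat\xi(k)\big)\big\|\le\|\zeta'(k\tau)-\hat\zeta(k)\| .
\]
Thus (ii) holds with $\Delta_k=\|C_1(e(k)-L\xi(k\tau))\|$. By Theorem~\ref{thm:stab}, $\sup_{k\ge1}\EE\Delta_k^2\le\varepsilon^2$ for small $h$.
\end{proof}

\end{document}
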